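\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Local Tail Asymptotics for the $M_1,M_2/G_1,G_2/1$ Retrial Queue with Priority beyond Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable single-server system in which Type-1 customers wait in a priority queue and Type-2 customers retry from an orbit. Liu and Zhao found the stationary tail asymptotics when the Type-1 service time is regularly varying and the Type-2 service time is lighter. We study point probabilities, and we impose conditions only on the service time distribution $F$ of an arbitrary customer, so that either type may be the heavier one. First, if $1-F(x)\ge\exp(-Cx/\log x)$ for large $x$, with no regularity assumed, then the probability of $n$ customers in the orbit is asymptotically the same as in the priority queue without retrials. The scale $x/\log x$ is sharp. Second, for every strong subexponential $F$, we obtain the asymptotics of the point probabilities of the queue and of the orbit, conditional on the state of the server. The orbit formulas involve one expectation over an explicit random walk. Third, we evaluate this expectation for regularly varying tails and for a class of smooth tails that contains the lognormal tail and the Weibull tails of all shapes less than one.
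\end{abstract}

\section{Introduction}\label{sec:1}

In call centres and cellular networks, urgent requests may be allowed to wait, while ordinary requests that meet a busy server must try again. A basic model for this situation is the $M_1,M_2/G_1,G_2/1$ retrial queue of Falin, Artalejo and Martin~\cite{FAM}. One server is fed by independent Poisson streams of Type-1 and Type-2 customers, with rates $\lambda_1=\lambda q$ and $\lambda_2=\lambda p$, where $0<q<1$ and $p=1-q$. Anyone who meets an idle server starts service at once, and services are never interrupted. A blocked Type-1 customer waits in an unlimited queue, which the server empties before becoming idle again. A blocked Type-2 customer goes to an orbit and retries at rate $\mu>0$, independently of the others, until it succeeds.

The Type-$i$ service time $T_{\beta_i}>0$ has distribution $F_i$, tail $\oF_i=1-F_i$, Laplace--Stieltjes transform (LST) $\beta_i$ and moments $\beta_{i,k}$. We put $\rho_i=\lambda_i\beta_{i,1}$ and always assume the stability condition $\rho=\rho_1+\rho_2<1$. The service time $T_\beta$ of an arbitrary customer has distribution $F=qF_1+pF_2$ and LST $\beta$. In steady state, $R_{que}$ and $R_{orb}$ are the numbers of customers waiting in the queue and in the orbit. The variable $I_{ser}$ is the type of the customer in service, with $I_{ser}=0$ for an idle server.

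The closest earlier work is that of Liu and Zhao~\cite{LZ}. They assume that $\oF_1(x)\sim x^{-a_1}L(x)$, with $a_1>1$ and $L$ slowly varying, and that $\oF_2$ is lighter and of a prescribed form. They obtain the tails of $R_{orb}$ given $I_{ser}=0,1,2$ and of $R_{que}$ given $I_{ser}=1,2$. For $F_1=F_2$, the regularly varying case is treated in~\cite{LZB}. Also for $F_1=F_2$, Walraevens, Claeys and Phung-Duc~\cite{WCP} derive the asymptotics of the point probabilities of the orbit by singularity analysis, for light tails and power laws.

For a single type of customer, Shang, Liu and Li~\cite{SLL} proved that the queue lengths with and without retrials are tail equivalent, provided that the latter is subexponential. Yamamuro~\cite{Yam} and Masuyama~\cite{Mas} extended this to batch and Markovian arrivals, and Liu, Min and Zhao~\cite{LMZ} refined it under regular variation. For light tails, retrials do change the asymptotics~\cite{KKK,WCP}.

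We prove the following results. None of them requires an ordering of $\oF_1$ and $\oF_2$.
\begin{description}
\item[Equivalence without regularity.] Suppose only that $\oF(x)\ge e^{-Cx/\log x}$ for large $x$. Then $P\{R_{orb}=n\}$ is asymptotic to its counterpart in the priority queue without retrials, and $P\{I_{ser}=0\mid R_{orb}=n\}\sim\lambda_2/(\mu n)$. The equivalence holds jointly with $(I_{ser},R_{que})$, in total variation (Theorem~\ref{th:1}).
\item[Sharpness.] If $x/\log x$ is replaced by any continuous non-decreasing function of larger order, the ratio of the two orbit probabilities can be unbounded (Theorem~\ref{th:2}).
\item[Strong subexponential tails.] If $F\in\mathcal S^*$, we obtain the asymptotic point probabilities of all five conditional distributions studied in~\cite{LZ} (Theorem~\ref{th:3}).
\item[Closed forms.] The orbit formulas are made explicit for regularly varying tails, and for smooth tails of lognormal or Weibull type with any shape less than one (Theorem~\ref{th:4}).
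\end{description}
The main theorems of~\cite{LZ} follow from a special case by summation (Remark~\ref{rem:LZ}).

We start from the factorizations in~\cite{FAM,LZ}. Geometric sums were used for low-priority customers by Abate and Whitt~\cite{AW}. The main new tool is Lemma~\ref{lem:renewal}, an estimate for defective renewal sequences that takes the place of subexponentiality. The change of behaviour at the tail $e^{-\sqrt x}$ in Theorem~\ref{th:4} is known for Poisson sampling~\cite{AKS,FK} and for busy periods~\cite{BDK,JM,DS}. In particular, Denisov and Shneer~\cite{DS} reach Weibull tails by reducing first passage times to random walk probabilities. Our use of Kendall's identity is in the same spirit, and the truncation and tilting that follow it are classical devices~\cite{Nag}.

Section~\ref{sec:2} contains the generating functions and the assumptions, and Section~\ref{sec:3} the decompositions. The four theorems are proved in Section~\ref{sec:4}. Quoted results and two auxiliary lemmas are in the appendix.

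\section{Preliminary}\label{sec:2}

Throughout, $N_b(\cdot)$ is a Poisson process of rate $b$, independent of any random time at which it is evaluated. The symbol $*$ denotes convolution, and $C$ is a positive constant that may change from line to line.

For $z_1,z\in[0,1]$, put
\[
s=\lambda_2(1-z),\qquad \zeta=s+\lambda_1(1-z_1),\qquad \eta=s+\lambda_1(1-h(z)),
\]
where $h(z)\in[0,1]$ is determined by $h(z)=\beta_1(\eta)$. For $i=1,2$, define
\begin{align}
G_i&=\lambda_i\frac{1-\beta_i(\zeta)}{\zeta}=\lambda_i\int_0^\infty \oF_i(x)e^{-x\zeta}dx,\label{G}\\
D_i&=\lambda_i\frac{\beta_i(\zeta)-\beta_i(\eta)}{\eta-\zeta}
=\lambda_i\int_0^\infty\!\!\int_0^x e^{-t\zeta-(x-t)\eta}\,dt\,dF_i(x),\label{D}\\
f(z)&=\lambda\frac{1-\beta(\eta)}{\eta}=\lambda\int_0^\infty\oF(x)e^{-x\eta}dx,
\qquad W(z)=\frac{1-\rho}{1-f(z)}.\label{f}
\end{align}
The equation for $h$ gives
\begin{equation}\label{id}
\eta\,(1-f(z))=s-\lambda_2(1-\beta_2(\eta))=\lambda_2(\beta_2(\eta)-z).
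\end{equation}

Let $P_i=E(z_1^{R_{que}}z^{R_{orb}};I_{ser}=i)$. The solution found in~\cite{FAM}, in the factorized form of \cite[Section~3]{LZ}, is
\begin{equation}\label{P}
P_0=(1-\rho)R_0(z),\qquad
P_1=\frac{G_1\,(1-\rho+D_2W(z))}{1-D_1}R_0(z),\qquad
P_2=G_2W(z)R_0(z),
\end{equation}
where
\begin{equation}\label{R0}
R_0(z)=\exp\Big\{-\frac{\lambda_2}{\mu}\int_z^1\frac{f(y)}{1-f(y)}\,dy\Big\}.
\end{equation}
In the notation of~\cite{LZ}, $G_i=\rho_iS_{\beta_i}$, $D_i=\rho_iH_{\beta_i}$, $f=\rho K_b$ and, by (\ref{id}), $W(z)=K_a(z)K_c(z)$.

We write $f_n$, $w_n$ and $r_n$ for the coefficients of $f(z)$, $W(z)$ and $R_0(z)$, and we set
\[
\pi_n=P\{R_{orb}=n\},\qquad u_n=\frac{w_n}{1-\rho}=\sum_{m\ge0}f^{*m}_n .
\]
Since $f(1)=\rho<1$, the sequence $(u_n)$ is a defective renewal sequence.

\subsection{Probabilistic interpretations for $\eta$ and $f(z)$}

Let $X(t)$ be $t$ minus the Type-1 work arriving in $(0,t]$, and let $\tau(x)=\inf\{t:X(t)>x\}$. Thus $\tau(x)\ge x$ is a Type-1 busy period started by an amount $x$ of work, and the classical busy period formula reads $Ee^{-s\tau(x)}=e^{-x\eta}$. Let $\Gamma_n$ be the $n$th Type-2 arrival epoch, and put
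\begin{equation}\label{Sn}
\xi(x)=N_{\lambda_2}(\tau(x)),\qquad S_n=X(\Gamma_n),\qquad c=ES_1=\frac{1-\rho_1}{\lambda_2}.
\end{equation}
Then $S_n$ is a random walk. The process $\xi$ is compound Poisson, with $Ez^{\xi(x)}=e^{-x\eta}$ and $E\xi(x)=x/c$.

The density of $\Gamma_n$ at $t$ is $(n/t)P\{N_{\lambda_2}(t)=n\}$. Hence Kendall's identity (Lemma~\ref{lem:Kendall}) shows that, for measurable $g\ge0$ and $n\ge1$,
\begin{equation}\label{Kendall}
\int_0^\infty g(x)P\{\xi(x)=n\}\,dx=\frac1nE\big(S_ng(S_n);S_n>0\big).
\end{equation}
Let $\varphi(x)=x\oF(x)$ for $x>0$, and $\varphi(x)=0$ otherwise. As $F$ has a finite mean, $\varphi$ is bounded and vanishes at infinity. By (\ref{f}) and (\ref{Kendall}),
\begin{equation}\label{fn}
f_n=\lambda\int_0^\infty\oF(x)P\{\xi(x)=n\}\,dx=\frac{\lambda}{n}E\varphi(S_n),\qquad n\ge1.
\end{equation}
All $f_n$ are positive, and the law of large numbers gives
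\begin{equation}\label{lower}
u_n\ge f_n\ge\frac{\lambda c}{4}\,\oF(2cn)\qquad\mbox{for large }n.
\end{equation}

\subsection{Assumptions on service times}

Each result uses one of the following conditions, which concern only the mixture $F$.
\begin{description}
\item[B1.] {\it For some $C$, $\oF(x)\ge\exp(-Cx/\log x)$ for all large $x$.}
\item[B2.] {\it $F\in\mathcal S^*$ (see Definition~\ref{def:S}).}
\item[B3.] {\it $\oF$ is regularly varying with index $-a$, where $a>1$.}
\item[B4.] {\it $\oF(x)\sim e^{-Q(x)}$, where $Q$ is non-decreasing and twice continuously differentiable, $xQ'(x)\to\infty$, and $xQ''(x)/Q'(x)\to\gamma-1$ for some $\gamma\in[0,1)$.}
\end{description}
Condition B1 allows very irregular distributions. An example has atoms at the points $2^k$ with masses proportional to $\exp(-2^{k/2})$, and is not even long-tailed. Condition B4 covers the lognormal distribution ($\gamma=0$) and the Weibull distribution of shape $\gamma\in(0,1)$. Both B3 and B4 imply B2 (see the appendix and Subsection~\ref{sec:B4}). Both B1 and B2 imply
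\begin{equation}\label{heavy}
\log\oF(x)=o(x),\qquad\mbox{and hence}\qquad w_n=e^{-o(n)}\quad\mbox{by (\ref{lower})}.
\end{equation}

\section{Stochastic decompositions}\label{sec:3}

\subsection{Decomposition of $(I_{ser},R_{que},R_{orb})$}

In (\ref{P}), only $R_0(z)$ depends on $\mu$, and it tends to $1$ as $\mu\to\infty$. This limit corresponds to the non-preemptive priority queue without retrials. We mark its variables with the superscript $\infty$, and we let $R_0$ be an independent random variable (r.v.) with distribution $(r_n)$.

\begin{proposition}\label{prop:dec}
There is a random vector $(I^\infty_{ser},R^\infty_{que},T)$, with $T\ge0$, such that for $R^\infty_{orb}=N_{\lambda_2}(T)$,
\begin{equation}\label{dec}
(I_{ser},R_{que},R_{orb})\stackrel{\rm d}{=}(I^\infty_{ser},R^\infty_{que},R^\infty_{orb}+R_0).
\end{equation}
Moreover, $P\{R^\infty_{orb}=n\}=w_n$, so that $\pi=r*w$, and
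\begin{equation}\label{comparable}
P\{R^\infty_{orb}=n,\ I^\infty_{ser}=i\}\ge w_n/C,\qquad i=1,2,\quad n\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Consider the functions of the form $\int z_1^ke^{-st}M(dk,dt)$, where $M$ is a finite measure on $\{0,1,\ldots\}\times[0,\infty)$. This class contains $e^{-x\zeta}$ and $e^{-x\eta}$. It is closed under products, and under positive sums and integrals of finite total mass. It therefore contains $G_i$, $D_i$ and $f$. The masses of $f$ and $D_1$ are $\rho$ and $\rho_1$, so it also contains $W$ and $1/(1-D_1)$. Thus the functions $P_i/R_0(z)$ belong to the class, with masses $1-\rho$, $\rho_1$ and $\rho_2$. The three measures define the law of $(I^\infty_{ser},R^\infty_{que},T)$, and (\ref{dec}) follows from (\ref{P}).

At $z_1=1$ we have $\zeta=s$ and $G_1/(1-D_1)=(\eta-s)/s$. Consequently,
\begin{equation}\label{Weq}
\frac{P_0+P_1+P_2}{R_0(z)}=(1-\rho)\frac{\eta}{s}+W(z)\frac{1-\beta_2(\eta)}{1-z}=W(z),
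\end{equation}
where the last step is (\ref{id}). Finally, at $z_1=1$ the power series $G_1D_2$ and $G_2$ have positive constant terms, and all the series in (\ref{P}) have non-negative coefficients. This gives (\ref{comparable}).
\end{proof}

We record one more consequence of (\ref{Weq}). The series $(1-\beta_i(\eta))/(1-z)$ has coefficients $P\{\xi(T_{\beta_i})>n\}$, with $T_{\beta_i}$ independent of $\xi$, and $\eta/s=1+(q/p)(1-\beta_1(\eta))/(1-z)$. Comparing coefficients in (\ref{Weq}), we get
\begin{equation}\label{xibound}
P\{\xi(T_{\beta_i})>n\}\le Cw_n,\qquad i=1,2.
\end{equation}

\subsection{Decomposition of $R_0$}

By (\ref{R0}), the r.v. $R_0$ is compound Poisson:
\begin{equation}\label{nu}
r=e^{-|\nu|}\sum_{k\ge0}\frac{\nu^{*k}}{k!},\qquad
\nu_j=\frac{\lambda_2}{\mu}\cdot\frac{u_{j-1}-1_{\{j=1\}}}{j}\quad(j\ge1),\qquad|\nu|=\sum_{j\ge1}\nu_j .
\end{equation}
Differentiation of (\ref{R0}) gives $\mu(1-\rho)R_0'(z)=\lambda_2(W(z)-(1-\rho))R_0(z)$, that is,
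\begin{equation}\label{cross}
\mu(n+1)(1-\rho)r_{n+1}=\lambda_2\big(\pi_n-(1-\rho)r_n\big).
\end{equation}

\section{Tail asymptotics}\label{sec:4}

\subsection{Asymptotic equivalence with the queue without retrials}

We first isolate the property of $(u_n)$ that makes the summand $R_0$ in (\ref{dec}) negligible.

\begin{proposition}\label{prop:transfer}
Suppose that (\ref{heavy}) holds and that
\begin{equation}\label{key}
\lim_{M\to\infty}\limsup_{n\to\infty}\sum_{j=M}^n\frac{u_ju_{n-j}}{j\,u_n}=0 .
\end{equation}
Then $w_{n+1}\sim w_n\sim\pi_n$ as $n\to\infty$, and
\begin{align}
&\sum_{i,k}\big|P\{(I_{ser},R_{que},R_{orb})=(i,k,n)\}\nonumber\\
&\qquad\qquad-P\{(I^\infty_{ser},R^\infty_{que},R^\infty_{orb})=(i,k,n)\}\big|=o(w_n),\label{TV}\\
&P\{R_{orb}=n,I_{ser}=i\}\sim P\{R^\infty_{orb}=n,I^\infty_{ser}=i\},\qquad i=1,2,\label{busy}\\
&P\{R_{orb}=n,I_{ser}=0\}\sim\frac{\lambda_2}{\mu n}\,w_n.\label{idle}
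\end{align}
\end{proposition}

\begin{proof}
Let $\mathbf w_n$ be the array, indexed by $(i,k)$, of the probabilities with superscript $\infty$ in (\ref{TV}). Its $\ell^1$ norm is $w_n$. Apply Lemma~\ref{lem:Poisson}(a) at $t=\lambda_2T$ and take expectations. Together with (\ref{heavy}), this gives
\begin{equation}\label{flat}
\|\mathbf w_{n+1}-\mathbf w_n\|=o(w_n).
\end{equation}
In particular $w_{n+1}\sim w_n$, and so $\nu_j\le Cu_j/j$.

Suppose that a non-negative sequence satisfies $b_n/u_n\to b<\infty$. In $(\nu*b)_n/u_n=\sum_j\nu_jb_{n-j}/u_n$, the terms with $j<M$ converge to $b\nu_j$, and the remaining terms are controlled by (\ref{key}). Hence $(\nu*b)_n/u_n\to b|\nu|$. By induction, $(\nu^{*k}*u)_n/u_n\to|\nu|^k$ for each $k$. The case $k=1$ gives a constant $C_0$ with $\nu*u\le C_0u$, so $\nu^{*k}*u\le C_0^ku$. Dominated convergence in (\ref{nu}) now yields $(r*u)_n\sim u_n$, that is, $\pi_n\sim w_n$.

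It follows that $\sum_{M<j\le n}r_jw_{n-j}/w_n\to\sum_{j>M}r_j$. The left side of (\ref{TV}) equals $\|\sum_{j\le n}r_j\mathbf w_{n-j}-\mathbf w_n\|$. By (\ref{flat}), it is at most
\[
\sum_{j\le M}r_j\|\mathbf w_{n-j}-\mathbf w_n\|+\sum_{M<j\le n}r_jw_{n-j}+w_n\sum_{j>M}r_j
=\Big(2\sum_{j>M}r_j+o(1)\Big)w_n .
\]
Letting $M\to\infty$ proves (\ref{TV}), and (\ref{busy}) follows from (\ref{comparable}). Finally, (\ref{cross}) shows first that $r_n=O(w_n/n)$, and then that (\ref{idle}) holds.
\end{proof}

The next lemma derives (\ref{key}) from a lower bound alone. Its proof shows that a renewal path which reaches $n$ in $m$ steps typically has a fixed proportion of steps much longer than $\log m$.

\begin{lemma}\label{lem:renewal}
Let $(f_n)_{n\ge0}$ be any non-negative sequence of total mass $\rho<1$, and let $u=\sum_{m\ge0}f^{*m}$. If $u_n\ge\exp(-C_1n/\log n)$ for some $C_1>0$ and all large $n$, then (\ref{key}) holds.
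\end{lemma}

\begin{proof}
Deleting $f_0$ and dividing the other terms by $1-f_0$ leaves the mass below one and multiplies $u$ by a constant. After enlarging $C_1$, we may thus assume that $f_0=0$. Then $u_0=1$ and $u_ju_k\le u_{j+k}$.

For large $n$, give each finite sequence $(y_1,\ldots,y_m)$ of positive integers with sum $n$ the probability $f_{y_1}\cdots f_{y_m}/u_n$. Put $s_i=y_1+\cdots+y_i$. The probability that $j$ is one of the $s_i$ is $u_ju_{n-j}/u_n$. The sum in (\ref{key}) is therefore the expectation of
\[
Z=\sum_{i=1}^m\frac{1_{\{s_i\ge M\}}}{s_i}.
\]

Fix $\rho'\in(\rho,1)$. By the entropy bound for binomial sums, there are $\delta\in(0,1/2)$ and $\omega\in(0,1)$, depending only on $\rho'$, such that
\begin{equation}\label{entropy}
\sum_{k\le\delta m}\binom mk(\rho')^{m-k}\le\omega^m,\qquad m\ge1.
\end{equation}
Fix also $K>0$. In a sequence with $m$ terms, call a term {\it long} if it exceeds $K\log m$, and {\it short} otherwise. There is $m_0\ge4$, independent of $n$, such that for $m\ge m_0$,
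\begin{equation}\label{two}
\frac1{u_L}\le e^{2C_1L/\log m}\quad\mbox{for all }L\ge\frac m2,
\qquad\sum_{y\le K\log m}f_ye^{2C_1y/\log m}\le\rho'.
\end{equation}
The first bound is the hypothesis. The second follows by dominated convergence, since the exponential factors are at most $e^{2C_1K}$ and tend to one.

Consider the sequences with $m\ge m_0$ terms whose long terms occupy $k\le\delta m$ prescribed positions. Fix the short terms, and let $L\ge m/2$ be their sum. The total weight of the possible choices of long terms is at most
\[
f^{*k}_{n-L}\le u_{n-L}\le u_n/u_L\le u_ne^{2C_1L/\log m}.
\]
The last exponential is a product over the short terms. Summing over these terms and using (\ref{two}), we find that such sequences have probability at most $(\rho')^{m-k}$. By (\ref{entropy}), the probability of exactly $m$ terms, at most $\delta m$ of them long, is at most $\omega^m$. Since $Z\le m/M$, these sequences and those with $m<m_0$ contribute at most $(m_0+\sum_mm\omega^m)/M$ to $EZ$.

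For the other sequences, condition on the multiset of terms. Their order is then uniformly random, and more than $\delta m$ of them are long. By Lemma~\ref{lem:Hoeffding}, $s_i\ge\frac12\delta iK\log m$ except with probability at most $e^{-\delta^2i/2}$. The conditional expectation of $Z$ is thus at most
\[
\sum_{i=1}^m\Big(\frac{2}{\delta iK\log m}+\frac{e^{-\delta^2i/2}}{M}\Big)\le\frac{4}{\delta K}+\frac{2}{\delta^2M}.
\]
Hence the double limit in (\ref{key}) is at most $4/(\delta K)$. As $\delta$ does not depend on $K$, we may let $K\to\infty$.
\end{proof}

Under B1, the hypothesis of Lemma~\ref{lem:renewal} follows from (\ref{lower}). We have proved our first theorem.

\begin{theorem}\label{th:1}
Assume B1. For every $\mu>0$, relations (\ref{TV})--(\ref{idle}) hold. In particular, as $n\to\infty$,
\[
P\{R_{orb}=n\}\sim P\{R^\infty_{orb}=n\},\qquad
P\{I_{ser}=0\mid R_{orb}=n\}\sim\frac{\lambda_2}{\mu n}.
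\]
\end{theorem}

\subsection{Sharpness of the scale $x/\log x$}

Let $\psi$ be continuous and non-decreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(x)\log x/x\to\infty$. Then $B=\int_0^\infty e^{-\psi(x)}dx$ is finite. For a sequence $1\le x_1<x_2<\cdots$ to be chosen, let
\[
\oF_1(x)=e^{-x},\qquad
\oF_2(x)=\min\Big\{1,\ e^{-\psi(x)}+\sum_{j\ge1}\frac{1_{\{x<x_j\}}}{j^2x_j}\Big\}.
\]
Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2(B+2)<1$, so that $\rho<1$ for every choice of the $x_j$. The process $\xi$ does not depend on this choice. Since the $M/M/1$ busy period has an exponential moment, there are $A_0,t_0>0$ with
\begin{equation}\label{mgf}
Ee^{t\xi(x)}\le e^{A_0tx},\qquad0\le t\le t_0,\quad x\ge0.
\end{equation}

Put $t_k=k/x_k$, $J_k=\lceil e^{kx_k}\rceil$ and $n_k=2J_k$. We choose $x_k\ge k^2$ recursively, so large that
\begin{align}
&\int_0^{n_k}e^{2A_0t_kx-\psi(x)}dx\le B+1,\qquad(n_k+1)e^{2t_kn_k-\psi(n_k)}\le1,\label{choice1}\\
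&x_k\ge(n_{k-1}+1)e^{2t_{k-1}n_{k-1}}\qquad(k\ge2).\label{choice2}
\end{align}
To see that (\ref{choice1}) can be met, fix $k$, let $x_k\to\infty$, and note that $t_k\le3k^2/\log n_k$. The second expression then tends to zero. The integral tends to $B$, because on $[2,n_k]$ its integrand is dominated by the integrable function $\exp\{6A_0k^2x/\log x-\psi(x)\}$.

Consider the truncated transform
\[
g_k(t)=\sum_{j\le n_k}f_je^{tj}
=\int_0^\infty\big(\lambda_1\oF_1(x)+\lambda_2\oF_2(x)\big)E\big(e^{t\xi(x)};\xi(x)\le n_k\big)dx .
\]
We claim that, for large $k$ and with $C$ independent of $k$,
\begin{equation}\label{gk}
g_k(t_k)>1,\qquad g_k(2t_k)\le e^{Ck}.
\end{equation}
For $x_k/2\le x<x_k$ and large $k$, the law of large numbers gives $P\{x_k/(4c)\le\xi(x)\le n_k\}\ge1/2$. Hence $g_k(t_k)\ge\lambda_2e^{k/(4c)}/(4k^2)$, which proves the first claim.

For the second, use (\ref{mgf}). The term $\oF_1$ contributes $O(1)$, and so does the term $e^{-\psi}$ restricted to $[0,n_k]$, by (\ref{choice1}). The indicators with $j\le k$ contribute at most $2\lambda_2e^{2A_0k}$. What remains of $\oF_2$ is at most $e^{-\psi(n_k)}+2/x_{k+1}$. Since $\xi(x)\ge N_{\lambda_2}(x)$,
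\[
\lambda_2\int_0^\infty E\big(e^{2t_k\xi(x)};\xi(x)\le n_k\big)dx\le(n_k+1)e^{2t_kn_k}.
\]
By (\ref{choice1}) and (\ref{choice2}), this remainder contributes at most $3$. This proves (\ref{gk}).

As $g_k(0)<1$, there is $\theta\in(0,t_k)$ with $g_k(\theta)=1$. Then $(f_je^{\theta j})_{j\le n_k}$ is a probability distribution. Let $d_k$ be its mean. Jensen's inequality gives $e^{t_kd_k}\le g_k(\theta+t_k)\le e^{Ck}$, so $d_k\le Cx_k$. For $j\le n_k$, the renewal function of this distribution is $U(j)=\sum_{i\le j}u_ie^{\theta i}$. By Lemma~\ref{lem:Wald}, $U(j)\ge(j+1)/d_k$ and $U(n_k)\le2U(J_k)$. Therefore
\[
\sum_{n\le n_k}(r*u)_ne^{\theta n}\ge U(J_k)\sum_{j\le J_k}r_je^{\theta j}
\ge\frac12\sum_{n\le n_k}u_ne^{\theta n}\sum_{j\le J_k}r_je^{\theta j}.
\]
From (\ref{nu}) we have $r_j\ge r_0\nu_j$. Summation by parts then gives
\[
\max_{n\le n_k}\frac{\pi_n}{w_n}
\ge\frac{r_0\lambda_2}{2\mu}\Big(\sum_{j<J_k}\frac{u_je^{\theta j}}{j+1}-1\Big)
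\ge\frac{r_0\lambda_2}{2\mu}\Big(\frac{\log J_k}{d_k}-1\Big)
\ge\frac{r_0\lambda_2}{2\mu}\Big(\frac kC-1\Big).
\]
The right side tends to infinity. In this system $\oF\ge pe^{-\psi}$, and running the construction with $\psi/2$ absorbs the factor $p$. We arrive at the following result.

\begin{theorem}\label{th:2}
Let $\psi$ be continuous and non-decreasing, with $\psi(0)=0$ and $\psi(x)\log x/x\to\infty$. There is a stable system with $\oF(x)\ge e^{-\psi(x)}$ for all large $x$ such that, for every $\mu>0$,
\[
\limsup_{n\to\infty}\frac{P\{R_{orb}=n\}}{P\{R^\infty_{orb}=n\}}=\infty .
\]
\end{theorem}

\subsection{Asymptotic point probabilities for strong subexponential service times}

In this subsection we assume B2. With $S_n$ as in (\ref{Sn}), the results will be expressed through
\begin{equation}\label{mn}
m_n=\frac{\lambda}{(1-\rho)\,n}E\big(S_n\oF(S_n);S_n>0\big),
\qquad\chi_{ij}(n)=P\{N_{\lambda_i}(T_{\beta_j})>n\}.
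\end{equation}
By (\ref{fn}), $m_n=f_n/(1-\rho)$. The measures $F_1$ and $F_2$ are bounded by multiples of $F$. Hence $\oF$, $\oF_1$ and $\oF_2$ all belong to the class $\mathcal A$ of Lemma~\ref{lem:conv}.

\subsubsection{The orbit}

Fix $M>0$. By monotonicity of $\xi$ and (\ref{xibound}),
\[
P\{\xi(M)>n\}\le P\{\xi(T_\beta)>n\}/\oF(M)=O(w_n).
\]
Lemma~\ref{lem:Poisson}(b) at $t=\lambda_2\tau(x)$ gives $P\{\xi(x)=n\}\le\eps P\{\xi(M)>n\}+e^{-\kappa n}$ for $x\le M$. In view of (\ref{heavy}),
\begin{equation}\label{small}
\int_0^MP\{\xi(x)=n\}\,dx=o(w_n).
\end{equation}
Combining this with (\ref{fn}) and $f_n\le u_n$, we see that
\begin{equation}\label{error}
\int_0^\infty g(x)P\{\xi(x)=n\}\,dx=o(w_n)\qquad\mbox{if $g$ is bounded and }g=o(\oF).
\end{equation}

Let $v=\sum_{m\ge1}(\lambda\oF)^{*m}$. By (\ref{f}), for $n\ge1$,
\[
u_n=\int_0^\infty v(x)P\{\xi(x)=n\}dx,\qquad
(u*u)_n=\int_0^\infty(2v+v*v)(x)P\{\xi(x)=n\}dx .
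\]
Lemma~\ref{lem:conv} gives $v=\lambda\oF/(1-\rho)^2+o(\oF)$ and $2v+v*v=2v/(1-\rho)+o(\oF)$. Thus (\ref{error}) yields
\begin{equation}\label{wm}
w_n\sim m_n,\qquad(w*w)_n\sim2w_n .
\end{equation}
The sum in (\ref{key}) is at most $(u*u)_n/(Mu_n)$, so Proposition~\ref{prop:transfer} applies.

By (\ref{P}), $P\{R^\infty_{orb}=n,I^\infty_{ser}=2\}=(w*\chi_{22})_n$, where $\sum_n\chi_{22}(n)=\rho_2$. We have $\chi_{22}(n)\le Cw_n$ by (\ref{xibound}), and then $\chi_{22}(n-1)-\chi_{22}(n)=o(w_n)$ by Lemma~\ref{lem:Poisson}(b). Also, (\ref{wm}) and $w_{n+1}\sim w_n$ give
\[
\sum_{M<j<n-M}\frac{w_jw_{n-j}}{w_n}\to2\sum_{j>M}w_j .
\]
Splitting the convolution at $M$ and $n-M$, and letting $n\to\infty$ and then $M\to\infty$, we obtain
\begin{equation}\label{I2}
P\{R^\infty_{orb}=n,I^\infty_{ser}=2\}=\rho_2w_n+\chi_{22}(n)+o(w_n).
\end{equation}
For $n\ge1$, the corresponding probability for $I^\infty_{ser}=1$ is $w_n$ minus (\ref{I2}). By (\ref{comparable}), an error $o(w_n)$ is negligible relative to each of these two probabilities.

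\subsubsection{The queue}

At $z=1$ we have $\eta=0$, $D_i=G_i$ and $W(1)=R_0(1)=1$. Thus $P_2=G_2$ and $P_1=(1-\rho+G_2)G_1/(1-G_1)$. The coefficient of $z_1^n$ in $G_i$ is
\[
\lambda_i\int_0^\infty\oF_i(x)P\{N_{\lambda_1}(x)=n\}dx=\frac{\lambda_i}{\lambda_1}\chi_{1i}(n).
\]
Put $v_1=\sum_{m\ge1}(\lambda_1\oF_1)^{*m}$. Then $P\{R_{que}=n,I_{ser}=1\}$ is the integral of $P\{N_{\lambda_1}(x)=n\}$ against the function
\[
(1-\rho)v_1+\lambda_2\oF_2*v_1=\frac{\lambda_1\oF_1+\rho_1\lambda_2\oF_2}{1-\rho_1}+o(\oF),
\]
where we have used Lemma~\ref{lem:conv}. The main term is at least a constant multiple of $\oF$, so its integral is $e^{-o(n)}$ by (\ref{heavy}). Any bounded range of $x$ makes a superexponentially small contribution. The term $o(\oF)$ can therefore be dropped.

Dividing by the probabilities $1-\rho$, $\rho_1$ and $\rho_2$ of the three server states completes the proof of the next theorem.

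\begin{theorem}\label{th:3}
Assume B2, and let $m_n$ and $\chi_{ij}$ be given by (\ref{mn}). As $n\to\infty$, relation (\ref{TV}) holds, $P\{R_{orb}=n\}\sim m_n$, and
\begin{align}
P\{R_{orb}=n\mid I_{ser}=0\}&\sim\frac{\lambda_2}{\mu(1-\rho)}\cdot\frac{m_n}{n},\label{PO0}\\
P\{R_{orb}=n\mid I_{ser}=1\}&\sim\frac{(1-\rho_2)m_n-\chi_{22}(n)}{\rho_1},\label{PO1}\\
P\{R_{orb}=n\mid I_{ser}=2\}&\sim m_n+\frac{\chi_{22}(n)}{\rho_2},\label{PO2}\\
P\{R_{que}=n\mid I_{ser}=1\}&\sim\frac1{1-\rho_1}\Big(\frac{\chi_{11}(n)}{\rho_1}+\frac pq\,\chi_{12}(n)\Big),\label{PQ1}\\
P\{R_{que}=n\mid I_{ser}=2\}&=\frac{p}{q\rho_2}\,\chi_{12}(n).\label{PQ2}
\end{align}
\end{theorem}

The identity (\ref{PQ2}) needs no assumption on the tails, and it is equivalent to a representation in~\cite{LZ}. Each $\chi_{ij}$ is the tail of a single Poisson mixture, of the kind studied in~\cite{AKS,FK}. It remains to evaluate $m_n$.

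\subsection{Closed forms for $m_n$}

For $\ell>0$, let $S_n^\ell$ be the walk obtained from $S_n$ by deleting all Type-1 service times greater than $\ell$. Conditioning on $\Gamma_1$ gives
\begin{equation}\label{Lell}
\Lambda_\ell(t):=\log Ee^{-tS_1^\ell}
=-\log\Big(1+\frac{t-\lambda_1E(e^{tT_{\beta_1}}-1;T_{\beta_1}\le\ell)}{\lambda_2}\Big)
\end{equation}
whenever the argument of the last logarithm is positive.

\subsubsection{Regularly varying tails}

Assume B3. We first show that $P\{S_n\le cn/2\}=O(n\oF(n))$. Fix $\delta\in(0,1)$ with $1+\delta<a$, and take
\[
t=\frac{4a\log n}{cn},\qquad\ell=\frac{\delta cn}{8a},\qquad\mbox{so that }e^{t\ell}=n^{\delta/2}.
\]
Since $e^y-1\le y+y^{1+\delta}e^y$ for $y\ge0$, the last expectation in (\ref{Lell}) is at most $t(\beta_{1,1}+o(1))$. Hence $\Lambda_\ell(t)\le-ct(1+o(1))$, and Chernoff's bound gives $P\{S_n^\ell\le cn/2\}\le n^{-2a+o(1)}$. In addition, $P\{S_n\ne S_n^\ell\}\le\lambda_1\oF_1(\ell)E\Gamma_n=O(n\oF(n))$. This proves the bound.

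Now split $E\varphi(S_n)$ into three ranges. The range $S_n>cn/2$ contributes $(1+o(1))\varphi(cn)$, by the law of large numbers and the uniform convergence theorem for regular variation with negative index~\cite{BGT}. The range $M<S_n\le cn/2$ contributes at most $C\varphi(cn)\sup_{x>M}\varphi(x)$. The range $S_n\le M$ contributes $o(nw_n)=o(E\varphi(S_n))$, by (\ref{Kendall}), (\ref{small}) and (\ref{wm}). Letting $M\to\infty$, we obtain
\begin{equation}\label{RV}
E\varphi(S_n)\sim cn\oF(cn).
\end{equation}

Up to exponentially small errors, $\chi_{ij}(n)$ lies between the two numbers $\oF_j((1\pm\eps)n/\lambda_i)$. Their difference is at most a constant times the corresponding difference for $\oF$. Letting $\eps\to0$ gives
\begin{equation}\label{chiRV}
\chi_{ij}(n)=\oF_j(n/\lambda_i)+o(\oF(n)).
\end{equation}

\subsubsection{Tails of lognormal and Weibull type}\label{sec:B4}

Assume B4. Then $Q'$ is eventually decreasing and regularly varying with index $\gamma-1$, and $xQ'(x)/Q(x)\to\gamma$ by Karamata's theorem~\cite{BGT}. Also $Q(x)/\log x\to\infty$, so all moments of $F$ are finite. Fix $\gamma'\in(\gamma,1)$. For large $x$ and all $y\ge x$,
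\begin{equation}\label{subadd}
Q(x+y)-Q(y)\le xQ'(x)\le\gamma'Q(x).
\end{equation}
Thus $\oF(x)\oF(t-x)/\oF(t)\le Ce^{-(1-\gamma')Q(x)}$ for $0\le x\le t/2$. Since $Q'\to0$, dominated convergence shows that $F\in\mathcal S^*$.

Fix an integer $k>1/(1-\gamma)$, and define, for $t$ near zero,
\begin{equation}\label{Lambda}
\Lambda(t)=-\log\Big(1+ct-\frac{\lambda_1}{\lambda_2}\sum_{j=2}^k\frac{\beta_{1,j}t^j}{j!}\Big),
\qquad\sigma^2=c^2+\frac{\lambda_1\beta_{1,2}}{\lambda_2}.
\end{equation}
Then $\Lambda(t)=-ct+\sigma^2t^2/2+O(t^3)$. For large $n$, the function $x+n\Lambda'(Q'(x))$ is negative at $cn/2$ and positive at $cn$, and its derivative is $1+o(1)$ in between. So there is a unique $x_n\in(cn/2,cn)$ with
\begin{equation}\label{saddle}
x_n=-n\Lambda'(\theta_n),\qquad\mbox{where }\theta_n=Q'(x_n).
\end{equation}
Put
\begin{equation}\label{Phi}
\Phi_n=-Q(x_n)+\theta_nx_n+n\Lambda(\theta_n).
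\end{equation}

We have $cn-x_n=\sigma^2n\theta_n+O(n\theta_n^2)$, and $Q''(x)=O(\theta_n/n)$ for $x$ of order $n$. Taylor's formula therefore gives $\theta_n=Q'(cn)+O(\theta_n^2)$ and
\[
Q(cn)-Q(x_n)=\sigma^2n\theta_n^2+O(n\theta_n^3),\qquad
\theta_nx_n+n\Lambda(\theta_n)=-\tfrac12\sigma^2n\theta_n^2+O(n\theta_n^3).
\]
Hence
\begin{equation}\label{Phi2}
\Phi_n=-Q(cn)+\tfrac12\sigma^2nQ'(cn)^2+O\big(nQ'(n)^3\big).
\end{equation}

\begin{proposition}\label{prop:W}
Under B4, $E\varphi(S_n)\sim cn\,e^{\Phi_n}$ as $n\to\infty$.
\end{proposition}

The proof rests on two lemmas. In both,
\[
\ell=n^{(1-\gamma)/2},\qquad A=2/\lambda_2,\qquad H_n=\{S_n^\ell\ge cn/2,\ \Gamma_n\le An\}.
\]
On $H_n$ we have $S_n^\ell\in[cn/2,An]$. Note that $\theta_n\ell\to0$, $n\theta_n^k\to0$ and $Q(n)=o(n/\ell)$.

\begin{lemma}\label{lem:tilt}
$P(H_n^c)=o(e^{\Phi_n})$ and $E(\varphi(S_n^\ell);H_n)\sim cn\,e^{\Phi_n}$.
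\end{lemma}

\begin{proof}
Each $E(T_{\beta_1}^j;T_{\beta_1}>\ell)$ decreases faster than every power of $n$. Expanding the exponential in (\ref{Lell}), we find that, uniformly for $|t|\le1/\ell$,
\begin{equation}\label{approx}
|\Lambda_\ell(t)-\Lambda(t)|+|\Lambda_\ell'(t)-\Lambda'(t)|=O(|t|^k+n^{-2}),\qquad\Lambda_\ell''(t)=O(1).
\end{equation}
Chernoff's bound at $t=1/\ell$ gives $P\{S_n^\ell<cn/2\}\le e^{-cn/(3\ell)}$ for large $n$, and $P\{\Gamma_n>An\}$ is exponentially small. By (\ref{Phi2}), $\Phi_n\ge-Q(cn)$ for large $n$. This proves the first assertion.

Define $d\widetilde P=\exp\{-\theta_nS_n^\ell-n\Lambda_\ell(\theta_n)\}dP$, and put
\[
\Delta=S_n^\ell-x_n,\qquad Y=Q(x_n)+\theta_n\Delta-Q(S_n^\ell)\quad\mbox{on }H_n.
\]
By (\ref{approx}), $n\Lambda_\ell(\theta_n)=n\Lambda(\theta_n)+o(1)$ and $-n\Lambda'_\ell(\theta_n)=x_n+o(1)$. Therefore
\begin{equation}\label{tilted}
E(\varphi(S_n^\ell);H_n)\sim e^{\Phi_n}\widetilde E(S_n^\ell e^Y;H_n),
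\end{equation}
and $\log\widetilde Ee^{t\Delta}\le1+Cnt^2$ for $|t|\le1/(2\ell)$. Taking $t=\pm y/(2An\ell)$, we get, for large $n$,
\begin{equation}\label{conc}
\widetilde P\{|\Delta|>y\}\le6\exp\{-y^2/(4An\ell)\},\qquad0\le y\le An.
\end{equation}
In particular, $S_n^\ell/n\to c$ in $\widetilde P$-probability. On $\{S_n^\ell\ge cn/2\}$, the density $d\widetilde P/dP$ is at most $e^{o(n)}$. Together with the exponential bound for $\Gamma_n$, this shows that $\widetilde P(H_n)\to1$.

On $H_n$ we have $|\Delta|\le An$ and $|Y|\le C\theta_n\Delta^2/n$. Thus (\ref{conc}) gives
\[
\widetilde P(\{|Y|>y\}\cap H_n)\le6\exp\{-y/(C\theta_n\ell)\},\qquad y>0.
\]
As $\theta_n\ell\to0$, it follows that $\widetilde E(|e^Y-1|;H_n)\to0$. Since $S_n^\ell/n$ is bounded on $H_n$, the last expectation in (\ref{tilted}) is asymptotic to $cn$.
\end{proof}

\begin{lemma}\label{lem:big}
$E(\varphi(S_n);H_n)\sim E(\varphi(S_n^\ell);H_n)$.
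\end{lemma}

\begin{proof}
Let $T_0,T_1,\ldots$ be independent with distribution $F$. Put $\Sigma_j=T_1+\cdots+T_j$ and $L_j=\{\min(T_1,\ldots,T_j)>\ell\}$. For $y\ge\ell$, symmetry and (\ref{subadd}) give
\begin{align*}
P(\Sigma_2>y,L_2)&\le CE\big(e^{-Q(\max(y-T_1,T_1))};T_1>\ell\big)\\
&\le C\oF(y)E\big(e^{\gamma'Q(T_1)};T_1>\ell\big)\le\eps_n\oF(y).
\end{align*}
Here $\eps_n=Ce^{-(1-\gamma')Q(\ell)}$, by integration by parts, and $\eps_n$ decreases faster than every power of $n$. Replacing $y$ by $\max(y,\ell)$, we get $P(\Sigma_2>y,L_2)\le\eps_nP(\Sigma_1>y,L_1)$ for all real $y$. Conditioning on the other summands and iterating, we obtain
\begin{equation}\label{many}
P(\Sigma_j>y,L_j)\le\eps_n^{j-1}\oF(y),\qquad j\ge1.
\end{equation}

Let $y\in[cn/2,An]$ and $e_j=E(\varphi(y-\Sigma_j);L_j)$. If $y-\Sigma_j\ge\ell$, then $\varphi(y-\Sigma_j)$ is at most $y$ times the conditional probability that $T_0+\Sigma_j>y$ and $T_0>\ell$. Otherwise we use the boundedness of $\varphi$. By (\ref{many}),
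\[
e_j\le y\,\eps_n^j\oF(y)+CP(y-\ell<\Sigma_j\le y,\ L_j).
\]
Since $\theta_n\ell\to0$, we have $\oF(y-\ell)\sim\oF(y)$ uniformly in $y$. The last probability is thus $o(\oF(y))$ for $j=1$, and at most $2\eps_n^{j-1}\oF(y)$ for $j\ge2$.

Now condition on $\Gamma_n$ and $S_n^\ell=y$, within $H_n$. The difference $S_n^\ell-S_n$ is the sum of the points of a Poisson process on $(\ell,\infty)$ with intensity $\lambda_1\Gamma_n\,dF_1\le\lambda An\,dF$. The conditional expectation of $\varphi(S_n)$ therefore differs from $\varphi(y)$ by at most
\[
\lambda An\oF(\ell)\varphi(y)+\sum_{j\ge1}\frac{(\lambda An)^j}{j!}e_j
=o(\varphi(y))+\oF(y)\big(O(n^2\eps_n)+o(n)\big)=o(\varphi(y)),
\]
uniformly in $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
Combine Lemmas~\ref{lem:tilt} and~\ref{lem:big}, and use the boundedness of $\varphi$ on $H_n^c$.
\end{proof}

Finally, choose $c'\in(c,1/\lambda_2)$. Then $\chi_{22}(n)\le P\{\Gamma_{n+1}\le c'n\}+\oF(c'n)/p$. The first term is exponentially small, and the second is $o(\oF(cn))$ because $xQ'(x)\to\infty$. As $\Phi_n\ge-Q(cn)$ for large $n$, we get $\chi_{22}(n)=o(e^{\Phi_n})$. The results of this subsection are collected in our last theorem.

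\begin{theorem}\label{th:4}
Let $c=(1-\rho_1)/\lambda_2$. Under B3 or B4, the conclusions of Theorem~\ref{th:3} hold, with the following evaluations as $n\to\infty$.
\begin{itemize}
\item[(i)] Under B3, the $\chi_{ij}$ satisfy (\ref{chiRV}), and
\begin{equation}\label{simple}
m_n\sim\frac{\lambda c}{1-\rho}\,\oF(cn).
\end{equation}
\item[(ii)] Under B4, $\chi_{22}(n)=o(m_n)$ and, with $\Lambda$, $x_n$ and $\theta_n$ defined by (\ref{Lambda}) and (\ref{saddle}),
\[
m_n\sim\frac{\lambda c}{1-\rho}\exp\big\{-Q(x_n)+\theta_nx_n+n\Lambda(\theta_n)\big\}.
\]
The exponent has the expansion (\ref{Phi2}). Hence, under B4, formula (\ref{simple}) is valid if and only if $\sqrt x\,Q'(x)\to0$.
\end{itemize}
\end{theorem}

For example, if $\oF(x)\sim e^{-x^\gamma}$ with $0<\gamma<2/3$, the error term in (\ref{Phi2}) tends to zero, and
\[
P\{R_{orb}=n\}\sim\frac{\lambda c}{1-\rho}
\exp\Big\{-(cn)^\gamma+\tfrac12\sigma^2\gamma^2c^{2\gamma-2}n^{2\gamma-1}\Big\}.
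\]

\begin{remark}\label{rem:LZ}
The assumptions of~\cite{LZ} give B3 with $\oF(x)\sim qx^{-a_1}L(x)$ and $\oF_2=o(\oF)$. The terms $\chi_{22}$ and $\chi_{12}$ are then negligible in (\ref{PO1})--(\ref{PQ1}). Summing (\ref{PO0}) over $n>j$ gives
\[
P\{R_{orb}>j\mid I_{ser}=0\}\sim\frac{\lambda_1\lambda_2^{a_1}}{a_1\mu(1-\rho)^2(1-\rho_1)^{a_1-1}}\,j^{-a_1}L(j),
\]
which is Theorem~4.1 of~\cite{LZ}. Summing (\ref{PO1})--(\ref{PQ2}), with the Poisson mixture estimates quoted there for $\chi_{12}$, gives Theorem~4.2 of~\cite{LZ}. Under B3 with $\oF_2$ of the same order as $\oF$, both $\chi_{22}$ and $\chi_{12}$ contribute to the leading constants.
\end{remark}

We end with an informal reading of the formulas. Clearing an amount $x$ of work, together with the Type-1 work that arrives meanwhile, takes a time close to $x/(1-\rho_1)$. About $x/c$ Type-2 customers arrive in this time, which explains the factor $\oF(cn)$. For Weibull shapes of $1/2$ or more, the fluctuations of this count matter, and the most likely amount of work moves from $cn$ down to $x_n$. With $n$ customers in the orbit, an idle period lasts about $1/(\mu n)$, so retrials cause little delay once the orbit is large. They matter when the orbit climbs gradually and collects such delays at many lower levels. Lemma~\ref{lem:renewal} rules this out under B1, and the distribution in Theorem~\ref{th:2} is built to allow it.

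\appendix

\section{Appendix}

\subsection{Definitions and results from the literature}

\begin{definition}[Kl\"uppelberg~\cite{Klu}]\label{def:S}
A distribution $F$ on $[0,\infty)$ with unbounded support and finite mean is strong subexponential, written $F\in\mathcal S^*$, if
\[
\int_0^x\oF(y)\oF(x-y)\,dy\sim2\oF(x)\int_0^\infty\oF(y)\,dy,\qquad x\to\infty .
\]
\end{definition}

The class $\mathcal S^*$ contains every distribution with a regularly varying tail and finite mean. Each $F\in\mathcal S^*$ is long-tailed, that is, $\oF(x-y)\sim\oF(x)$ for fixed $y$~\cite{Klu}. Consequently, $\log\oF(x)=o(x)$ and
\begin{equation}\label{middle}
\lim_{M\to\infty}\limsup_{x\to\infty}\frac1{\oF(x)}\int_M^{x-M}\oF(y)\oF(x-y)\,dy=0 .
\end{equation}

\begin{lemma}[Kendall's identity; Chapter VII in~\cite{Ber}]\label{lem:Kendall}
Let $X$ be a non-monotone L\'evy process without positive jumps, with first passage times $\tau(x)$. Then $tP\{\tau(x)\in dt\}\,dx=xP\{X(t)\in dx\}\,dt$ as measures on $(0,\infty)^2$.
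\end{lemma}

\begin{lemma}[Hoeffding~\cite{Hoe}]\label{lem:Hoeffding}
Suppose that a proportion at least $\delta$ of a finite population is marked. A sample of size $i$, drawn without replacement, contains fewer than $\delta i/2$ marked elements with probability at most $e^{-\delta^2i/2}$.
\end{lemma}

\begin{lemma}[Wald's identity and subadditivity; see~\cite{Fel}]\label{lem:Wald}
Consider a random walk started at zero, with non-negative integer steps of mean $d\in(0,\infty)$. Let $U(j)$ be its expected number of visits to $[0,j]$, including time zero. Then $U(j)\ge(j+1)/d$ and $U(2j)\le2U(j)$ for integers $j\ge0$.
\end{lemma}

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem:Poisson}
Let $p_n(t)=e^{-t}t^n/n!$. For each $\eps\in(0,1)$ there is $\kappa>0$ such that, for all large $n$ and all $t\ge0$,
\[
\mbox{\rm(a)}\ \ |p_{n+1}(t)-p_n(t)|\le\eps p_n(t)+e^{-\kappa n},\qquad
\mbox{\rm(b)}\ \ p_n(t)\le\eps\sum_{j>n}p_j(t)+e^{-\kappa n}.
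\]
\end{lemma}

\begin{proof}
We have $p_{n+j}(t)=p_n(t)\prod_{i=1}^jt/(n+i)$. Choose $\delta>0$ so small that, for large $n$ and $|t-n|\le\delta n$, this product is within $\eps/2$ of one for all $j\le\lceil2/\eps\rceil$. Both bounds follow for such $t$. For $|t-n|>\delta n$, Chernoff's bound gives $p_n(t)+p_{n+1}(t)\le e^{-\kappa n}$.
\end{proof}

The last lemma is a version of standard facts on subexponential densities~\cite{CNW,AFK}. We prove it because the functions involved need not be asymptotically proportional to $\oF$.

\begin{lemma}\label{lem:conv}
Let $F\in\mathcal S^*$. Let $\mathcal A$ be the class of measurable functions $g$ on $[0,\infty)$ with $0\le g\le C\oF$ for some $C$, and $g(x-y)-g(x)=o(\oF(x))$ for each fixed $y$. Write $|g|=\int_0^\infty g(x)dx$.
\begin{itemize}
\item[(a)] If $g_1,g_2\in\mathcal A$, then $g_1*g_2=|g_1|g_2+|g_2|g_1+o(\oF)$, and $g_1*g_2\in\mathcal A$.
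\item[(b)] If $g\in\mathcal A$ and $|g|<1$, then $\sum_{m\ge1}g^{*m}=g/(1-|g|)^2+o(\oF)$, and this sum is in $\mathcal A$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), split the convolution at $M$ and $x-M$. Use bounded convergence on the outer parts and (\ref{middle}) on the middle part.

For (b), choose $\eps>0$ and $\omega<1$ so that $b=(1+\eps)g$ has $|b|<\omega$. By (\ref{middle}) and long-tailedness, there are $M$ and $x_0>M$ with
\[
\int_0^{x-M}b(y)\oF(x-y)\,dy\le\omega\oF(x),\qquad x\ge x_0.
\]
The sums $b_k=\sum_{m=1}^kb^{*m}$ are bounded by $\sup b/(1-|b|)$ and satisfy $b_{k+1}=b+b*b_k$. Put $C_k=\sup_xb_k(x)/\oF(x)$. Splitting the convolution at $x-M$ when $x\ge x_0$, and using the uniform bound when $x<x_0$, we get $C_{k+1}\le C+\omega C_k$ with $C$ independent of $k$. So the $C_k$ are bounded, and $g^{*m}\le C(1+\eps)^{-m}\oF$. By (a) and induction, $g^{*m}=m|g|^{m-1}g+o(\oF)$ for each $m$. Dominated convergence completes the proof.
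\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} J. Abate and W. Whitt, Asymptotics for $M/G/1$ low-priority waiting-time tail probabilities, {\it Queueing Systems} 25 (1997), 173--233.

\bibitem{AFK} S. Asmussen, S. Foss and D. Korshunov, Asymptotics for sums of random variables with local subexponential behaviour, {\it J. Theoret. Probab.} 16 (2003), 489--518.

\bibitem{AKS} S. Asmussen, C. Kl\"uppelberg and K. Sigman, Sampling at subexponential times, with queueing applications, {\it Stochastic Process. Appl.} 79 (1999), 265--286.

\bibitem{BDK} A. Baltr\=unas, D.J. Daley and C. Kl\"uppelberg, Tail behaviour of the busy period of a $GI/GI/1$ queue with subexponential service times, {\it Stochastic Process. Appl.} 111 (2004), 237--258.

\bibitem{Ber} J. Bertoin, {\it L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels, {\it Regular Variation}, Cambridge University Press, 1987.

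\bibitem{CNW} J. Chover, P. Ney and S. Wainger, Functions of probability measures, {\it J. Analyse Math.} 26 (1973), 255--302.

\bibitem{DS} D. Denisov and V. Shneer, Asymptotics for the first passage times of L\'evy processes and random walks, {\it J. Appl. Probab.} 50 (2013), 64--84.

\bibitem{FAM} G.I. Falin, J.R. Artalejo and M. Martin, On the single server retrial queue with priority customers, {\it Queueing Systems} 14 (1993), 439--455.

\bibitem{Fel} W. Feller, {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FK} S. Foss and D. Korshunov, Sampling at a random time with a heavy-tailed distribution, {\it Markov Process. Related Fields} 6 (2000), 543--568.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, {\it J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JM} P.R. Jelenkovi\'c and P. Mom\v{c}ilovi\'c, Large deviations of square root insensitive random sums, {\it Math. Oper. Res.} 29 (2004), 398--406.

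\bibitem{KKK} J. Kim, B. Kim and S.-S. Ko, Tail asymptotics for the queue size distribution in an $M/G/1$ retrial queue, {\it J. Appl. Probab.} 44 (2007), 1111--1118.

\bibitem{Klu} C. Kl\"uppelberg, Subexponential distributions and integrated tails, {\it J. Appl. Probab.} 25 (1988), 132--141.

\bibitem{LMZ} B. Liu, J. Min and Y.Q. Zhao, Refined tail asymptotic properties for the $M^X/G/1$ retrial queue, arXiv:1801.02525.

\bibitem{LZB} B. Liu and Y.Q. Zhao, Tail asymptotics for a retrial queue with Bernoulli schedule, arXiv:1804.00984.

\bibitem{LZ} B. Liu and Y.Q. Zhao, Tail asymptotics for the $M_1,M_2/G_1,G_2/1$ retrial queue with priority, arXiv:1901.05342. Journal version: {\it Queueing Systems} (2020), doi:10.1007/s11134-020-09666-8. Section and theorem numbers refer to the preprint.

\bibitem{Mas} H. Masuyama, Subexponential tail equivalence of the queue length distributions of $BMAP/GI/1$ queues with and without retrials, arXiv:1310.4608.

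\bibitem{Nag} S.V. Nagaev, Large deviations of sums of independent random variables, {\it Ann. Probab.} 7 (1979), 745--789.

\bibitem{SLL} W. Shang, L. Liu and Q.-L. Li, Tail asymptotics for the queue length in an $M/G/1$ retrial queue, {\it Queueing Systems} 52 (2006), 193--198.

\bibitem{WCP} J. Walraevens, D. Claeys and T. Phung-Duc, Asymptotics of queue length distributions in priority retrial queues, arXiv:1801.06993.

\bibitem{Yam} K. Yamamuro, The queue length in an $M/G/1$ batch arrival retrial queue, {\it Queueing Systems} 70 (2012), 187--205.

\end{thebibliography}

\end{document}
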